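# The generalized independent set problem: A perfect graph theorem and an exact solution approach

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; Generalized independent set; Perfect graphs; Total dual integrality; Semidefinite programming

**Abstract.** The Generalized Independent Set Problem asks for a most profitable independent set in a graph in which designated edges may be removed at a cost. We determine exactly when its polytope is described by the variable bounds and the generalized clique inequalities. This happens if and only if every graph obtained by deleting a subset of the removable edges is perfect and no four vertices are pairwise joined by removable edges. The description is then totally dual integral, which gives a min–max formula for the optimal value. Under the first condition alone, we solve the problem in polynomial time for arbitrary nonnegative rational revenues and costs, although the polytope can then have facets with exponentially large coefficients. The algorithm covers both the bipartite case of the problem and the maximum weight independent set problem in perfect graphs.

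## 1. Introduction

Consider a simple graph with vertex set $V$ whose edge set $E$ is partitioned into a set $E_1$ of *fixed* edges and a set $E_2$ of *removable* edges. We write $G=(V,E_1,E_2)$. Vertex $i$ has a revenue $w_i\ge0$, and removable edge $e$ has a cost $c_e\ge0$. A set of vertices is *admissible* if it contains no fixed edge. Its *net benefit* is its total revenue minus the cost of the removable edges it contains. The Generalized Independent Set Problem (GISP) asks for an admissible set of largest net benefit.

The problem goes back to Hochbaum and Pathria (1997), who solved the bipartite case by network flows. Pandey and Punnen (2018) collect further tractable cases, including series-parallel graphs, through binary quadratic programming. The polyhedral study of GISP was begun by Colombi, Mansini, and Savelsbergh (2017). They proved that the GISP polytope is full-dimensional, extended several classical inequalities for independent sets to it, and gave conditions under which these induce facets. Such results certify individual inequalities. Our question is when a family of inequalities gives the whole polytope.

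For $E_2=\emptyset$ and the clique inequalities, the answer is classical: together with nonnegativity, they suffice exactly for perfect graphs (Chvátal, 1975; Fulkerson, 1972; Lovász, 1972). The problem is then solvable in polynomial time (Grötschel, Lovász, & Schrijver, 1988). With removable edges, perfection of $(V,E_1)$ and $(V,E)$ is not enough, since every instance can be encoded on a complete graph whose edges are all removable. Nor does the usual reduction to independent sets, which subdivides each removable edge twice, preserve perfection: it turns a triangle with one removable edge into a 5-cycle. Weller and Jebara (2013) studied a related reduction for binary pairwise models. They showed that it gives a perfect graph for all weights only when every block of the model has one of three special forms.

The appropriate notion comes from structural graph theory. A *realization* of $G$ is a graph $(V,E_1\cup F)$ with $F\subseteq E_2$. We call $G$ *Berge* if all its realizations are perfect. These are the Berge trigraphs of Chudnovsky (2006), with no restriction on how the undecided pairs meet. They can be recognized in polynomial time (Chudnovsky, de Figueiredo, & Spirkl, 2018). Weighted trigraphs have served as tools in algorithms for restricted graph classes (Chudnovsky, Trotignon, Trunck, & Vušković, 2015; Milanič, Penev, & Trotignon, 2018). We know of no earlier polyhedral characterization or GISP algorithm for Berge trigraphs in general.

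Call a set of four vertices a *removable $K_4$* if all six of its pairs are in $E_2$. We prove two main results.

- The bounds and the generalized clique inequalities describe the GISP polytope if and only if $G$ is Berge and has no removable $K_4$. In that case the system is totally dual integral (Theorem 1).
- GISP with nonnegative rational data is solvable in polynomial time whenever $G$ is Berge, with or without removable $K_4$'s (Theorem 2).

Both theorems apply to perfect graphs without removable edges and to bipartite graphs with any set of removable edges. They also apply to split and co-bipartite graphs whose removable edges run between the two parts. Another example is a comparability graph whose removable edges are cover pairs of the order, since deleting cover pairs preserves transitivity.

Section 2 gives the formulations and the results we use. Section 3 contains the polyhedral analysis, Section 4 the algorithm, and Section 5 some concluding remarks.

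## 2. Problem formulations

We regard edges as two-element sets. We write $E_2(S)$ for the set of removable edges inside $S$, $\chi^A$ for the incidence vector of $A$, and $u(A)=\sum_{a\in A}u_a$. Unless we say otherwise, adjacency, cliques and components of $G$ refer to $(V,E)$. The empty set counts as a clique.

The polytope $P$ of Colombi et al. (2017) is the convex hull of the points $(x,y)\in\{0,1\}^V\times\{0,1\}^{E_2}$ satisfying

$$x_i+x_j\le1\quad(ij\in E_1),\qquad x_i+x_j-y_{ij}\le1\quad(ij\in E_2).\tag{1}$$

These are the points $(\chi^S,\chi^F)$ with $S$ admissible and $E_2(S)\subseteq F\subseteq E_2$. We call $(\chi^S,\chi^{E_2(S)})$ *the point of $S$*. GISP maximizes $w^Tx-c^Ty$ over $P$.

The *clique formulation* is

$$x(K)-y(E_2(K))\le1\qquad\text{for every clique }K,\tag{2}$$

$$x\ge0,\qquad 0\le y\le1.\tag{3}$$

Let $Q$ be the polytope it defines. The inequalities (2) are known: they are clique inequalities of the Boolean quadric polytope (Padberg, 1989), with the variables of fixed edges set to zero. They include (1) and $x_i\le1$.

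If $S$ is admissible and $K$ is a clique, then all pairs in $S\cap K$ are removable. With $s=|S\cap K|$, the slack of (2) at the point of $S$ is therefore

$$\sigma_K(S)=1-s+\binom s2=\frac{(s-1)(s-2)}2\ge0.\tag{4}$$

Thus $P\subseteq Q$, and the two polytopes have the same integer points. If $G$ has no removable $K_4$, then $s\le3$, and so

$$\sigma_K(S)\in\{0,1\}.\tag{5}$$

We use the following results.

**(R1)** A graph is perfect if and only if its independent set polytope is described by nonnegativity and the inequalities $x(K)\le1$ for its cliques (Chvátal, 1975).

**(R2)** The complement of a perfect graph is perfect (Lovász, 1972).

**(R3)** A graph is perfect if and only if it has no odd hole and no odd antihole (Chudnovsky, Robertson, Seymour, & Thomas, 2006). An odd hole is an induced odd cycle on at least five vertices, and an odd antihole is an induced complement of such a cycle.

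**(R4)** A polytope defined by a totally dual integral system with integer right-hand side is integral (Edmonds & Giles, 1977).

**(R5)** Suppose a convex body is given by a membership oracle, an inscribed ball and a circumscribed ball. The maximum of a rational linear function over it can be approximated within $\varepsilon$ in oracle time polynomial in the encoding length of the data and $\log(1/\varepsilon)$ (Grötschel et al., 1988, Section 4.3).

Finally, let $\bar G=(V,\bar E,E_2)$, where $\bar E$ consists of the pairs outside $E$. The realizations of $\bar G$ are the complements of those of $G$. By (R2), $\bar G$ is Berge if and only if $G$ is. The admissible sets of $\bar G$ are the cliques of $G$, and its cliques are the admissible sets of $G$.

## 3. Polyhedral analysis

**Theorem 1.** *For every $G=(V,E_1,E_2)$, the following are equivalent.*

*(a) $P=Q$.*

*(b) The system (2)–(3) is totally dual integral.*

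*(c) $G$ is Berge and has no removable $K_4$.*

*(d) For all nonnegative integer $w$ and $c$, the largest net benefit equals the minimum length of a list of cliques, repetitions allowed, such that every vertex $i$ lies in exactly $w_i$ members and every removable edge $e$ lies in at most $c_e$ members.*

The main step is that (c) implies (d). We first examine triangles of removable edges, then construct fractional clique covers, and then make the covers integral.

### 3.1. Removable triangles

A *removable triangle* is a triangle of $(V,E_2)$.

**Lemma 1.** *If $G$ satisfies (c), then every removable triangle has two edges that lie in no other removable triangle.*

**Proof.** Otherwise there is a removable triangle $\{v,p_2,p_3\}$ such that $vp_2$ lies in another removable triangle $\{v,p_1,p_2\}$ and $vp_3$ lies in another removable triangle $\{v,p_3,p_4\}$. We have $p_1\ne p_4$, as there is no removable $K_4$.

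Abbreviate $p_ip_j$ by $ij$. Take any realization, and let $D$ be the set of its edges among $13,14,24$. The edges $12,23,34$ are removable. Keeping exactly those shown below makes $p_1,\dots,p_4$ induce a path.

| $D$ | Edges kept | Induced path |
|---|---|---|
| $\emptyset$ | 12, 23, 34 | 1–2–3–4 |
| 13 | 12, 34 | 2–1–3–4 |
| 14 | 12, 34 | 2–1–4–3 |
| 24 | 12, 34 | 1–2–4–3 |
| 13, 14 | 23 | 4–1–3–2 |
| 13, 24 | 23 | 1–3–2–4 |
| 14, 24 | 23 | 1–4–2–3 |
| 13, 14, 24 | none | 3–1–4–2 |

All four edges $vp_i$ are removable. Keeping only the two that join $v$ to the ends of the path gives a realization with an induced 5-cycle, a contradiction. □

### 3.2. Clique covers

For $g=(\alpha,w,c)\in\mathbb R\times\mathbb R^V\times\mathbb R^{E_2}$, put $\sigma_g(S)=\alpha-w(S)+c(E_2(S))$, and define

$$C(G)=\{g:\ w\ge0,\ c\ge0,\ \sigma_g(S)\ge0\text{ for all admissible }S\}.$$

Taking $S=\emptyset$ gives $\alpha\ge0$, so $C(G)$ is a pointed polyhedral cone. For every clique $K$ it contains $g_K=(1,\chi^K,\chi^{E_2(K)})$, and $\sigma_{g_K}=\sigma_K$.

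A *cover* of $g$ is a nonnegative vector $\lambda$, indexed by the cliques, such that

$$\sum_K\lambda_K=\alpha,\qquad\sum_{K\ni i}\lambda_K=w_i\quad(i\in V),\qquad \ell_e(\lambda):=\sum_{K\supseteq e}\lambda_K\le c_e\quad(e\in E_2).$$

The vectors $g$ that have a cover form a convex cone containing every $g_K$. If $\lambda$ covers $g$, then every admissible $S$ satisfies

$$\sigma_g(S)=\sum_K\lambda_K\sigma_K(S)+\sum_{e\in E_2(S)}\bigl(c_e-\ell_e(\lambda)\bigr),\tag{6}$$

and all terms on the right are nonnegative.

**Proposition 1.** *If $G$ satisfies (c), then every $g\in C(G)$ has a cover.*

**Proof.** We use induction on $|E_2|$. If $E_2=\emptyset$, then (R1) and linear programming duality give $\lambda\ge0$ with $\sum_K\lambda_K\le\alpha$ and $\sum_{K\ni i}\lambda_K\ge w_i$ for all $i$. We remove any excess at $i$ by moving weight from cliques $K\ni i$ to $K\setminus\{i\}$. We then add weight to the empty clique until the total is $\alpha$.

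Now let $E_2\ne\emptyset$. Deleting a removable edge, or declaring it fixed, preserves (c). Suppose the statement fails for $G$. Then some $g=(\alpha,w,c)$ that generates an extreme ray of $C(G)$ has no cover.

*Step 1: $c_e>0$ for every $e\in E_2$.* Suppose $c_e=0$. Dropping this coordinate gives a vector of $C(G-e)$, which has a cover by induction. No clique of $G-e$ contains $e$, so this is also a cover of $g$, a contradiction.

*Step 2: for every $e\in E_2$ there is a vector $\lambda^e$ that satisfies all conditions for a cover of $g$, except that $\ell_e(\lambda^e)>c_e$.* Let $G^e$ be obtained by declaring $e$ fixed. It has the same cliques as $G$, and its admissible sets are those of $G$ that do not contain $e$. Dropping the coordinate $c_e$ from $g$ gives a vector of $C(G^e)$. Let $\lambda^e$ be a cover of this vector, which exists by induction. Since $g$ has no cover, $\ell_e(\lambda^e)>c_e$.

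*Step 3: if $K\supseteq e$ and $\lambda^e_K>0$, then $K$ contains a removable triangle through $e$.* Suppose it does not, and let $S$ be an admissible set with $\sigma_g(S)=0$.

If $e\not\subseteq S$, then (6) applied in $G^e$ gives $\sigma_K(S)=0$. If $e\subseteq S$, then $S\cap K=e$, because a third vertex of $S\cap K$ would form a removable triangle with $e$. By (4), again $\sigma_K(S)=0$.

Moreover, $w_i\ge\lambda^e_K>0$ for $i\in K$, and all costs are positive by Step 1. Thus every defining inequality of $C(G)$ that is tight at $g$ is tight at $g_K$. It follows that $g-\varepsilon g_K\in C(G)$ for small $\varepsilon>0$. By extremality, $g$ is a positive multiple of $g_K$. Then $g$ has a cover, a contradiction.

*Step 4.* By Steps 1–3, $G$ has a removable triangle. By Lemma 1, we can label it $\{u,v,t\}$ so that neither $e=uv$ nor $f=ut$ lies in another removable triangle. By Step 3, every clique that contains $e$ and has positive weight in $\lambda^e$ also contains $f$. Therefore

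$$c_e<\ell_e(\lambda^e)\le\ell_f(\lambda^e)\le c_f.$$

Exchanging $e$ and $f$ gives $c_f<c_e$, a contradiction. □

The next proof adapts the classical argument for perfect graphs in which one repeatedly removes a clique meeting all optimal independent sets (Fulkerson, 1972; Lovász, 1972).

**Proposition 2.** *If $G$ satisfies (c), then every integer vector $g\in C(G)$ has an integer cover.*

**Proof.** We use induction on $\alpha$. If $\alpha=0$, then the conditions $\sigma_g(\{i\})\ge0$ force $w=0$, and $\lambda=0$ is a cover.

Let $\alpha\ge1$. Take a cover $\lambda$ from Proposition 1 and a clique $K$ with $\lambda_K>0$. By integrality, $w_i\ge1$ on $K$ and $c_e\ge1$ on $E_2(K)$.

Let $S$ be admissible. If $\sigma_K(S)=1$, then $\sigma_g(S)>0$ by (6), and hence $\sigma_g(S)\ge1$. In view of (5), we always have $\sigma_g(S)\ge\sigma_K(S)$. Thus $g-g_K\in C(G)$. By induction it has an integer cover, to which we add one copy of $K$. □

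### 3.3. The characterization

**Proof of Theorem 1.** *(c) implies (d).* Let $\alpha$ be the largest net benefit. Proposition 2 gives a list of length $\alpha$. Conversely, a list of length $k$ is a cover of $(k,w,c)$, so $k\ge\alpha$ by (6).

*(d) implies (b).* Let $w$ and $c$ be integer vectors of arbitrary sign, with positive parts $w^+$ and $c^+$. The dual of maximizing $w^Tx-c^Ty$ over (2)–(3) is to minimize $\sum_K\lambda_K+\sum_e\mu_e$ subject to

$$\sum_{K\ni i}\lambda_K\ge w_i,\qquad\ell_e(\lambda)-\mu_e\le c_e,\qquad\lambda,\mu\ge0.$$

Let $S$ be an optimal admissible set for $(w^+,c^+)$, with net benefit $\alpha$. We may assume $w_i>0$ for all $i\in S$. The list given by (d) for $(w^+,c^+)$, together with $\mu=c^+-c$, is an integer dual solution of value $\alpha+\sum_e\mu_e$.

Set $x=\chi^S$, and let $y_e=1$ if $e\subseteq S$ or $c_e<0$, and $y_e=0$ otherwise. This primal solution has the same value, so the integer dual solution is optimal.

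*(b) implies (a).* By (R4), $Q$ is integral, and its integer points are those of $P$.

*(a) implies (c).* Let $R=(V,E_1\cup F)$ be a realization. Let $x\ge0$ satisfy the clique inequalities of $R$, and put $y=\chi^{E_2\setminus F}$. If a clique $K$ of $G$ contains $d$ edges of $E_2\setminus F$, then deleting at most $d$ vertices from $K$ leaves a clique of $R$. Hence $x(K)\le1+d$, and $(x,y)\in Q=P$.

Write $(x,y)$ as a convex combination of integer points of $P$. Since $y$ is binary, all these points have second component $y$. Their first components are therefore incidence vectors of independent sets of $R$. By (R1), $R$ is perfect.

Suppose $T$ is a removable $K_4$. The inequality

$$2x(T)-y(E_2(T))\le3,\tag{7}$$

another of the clique inequalities of Padberg (1989), is valid for $P$ because $2s-\binom s2\le3$ for $s=0,\dots,4$. Put $x_i=2/3$ on $T$, $y_e=1/3$ on $E_2(T)$, and all other coordinates equal to zero. For a clique meeting $T$ in $s$ vertices, the left side of (2) is $\bigl(2s-\binom s2\bigr)/3\le1$, so this point is in $Q$. But the left side of (7) is $10/3$. Hence $P\ne Q$. □

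By the recognition algorithm of Chudnovsky et al. (2018), the equality $P=Q$ can thus be tested in polynomial time. Since (c) is invariant under complementation, the equality holds for $G$ if and only if it holds for $\bar G$. Statement (d) for $\bar G$ is a coloring theorem.

**Corollary 1.** *Let $G$ be Berge with no removable $K_4$, and let $w$, $c$ and $k$ be nonnegative and integer. There are sets $A_i\subseteq\{1,\dots,k\}$, $i\in V$, with*

$$|A_i|=w_i,\qquad A_i\cap A_j=\emptyset\quad(ij\in E_1),\qquad|A_i\cap A_j|\le c_{ij}\quad(ij\in E_2)$$

*if and only if $w(K)-c(E_2(K))\le k$ for every clique $K$ of $G$.*

**Proof.** The conditions on the $A_i$ say that the $k$ color classes, some possibly empty, form a list of cliques of $\bar G$ as in (d). The admissible sets of $\bar G$ are the cliques of $G$. □

### 3.4. Facets in the presence of removable $K_4$'s

One might expect all Berge instances to be described by (2), (3) and simple variants of (7). However, no family with bounded integer coefficients suffices.

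**Proposition 3.** *For every $m\ge1$ there is a Berge $G$ with $4(m+1)$ vertices such that $P$ has a facet-inducing inequality with two positive coefficients in ratio $2^m$.*

**Proof.** Take disjoint removable $K_4$'s $T_k=\{a_k,b_k,p_k,q_k\}$ for $k=0,\dots,m$. Join vertices in different sets $T_k$ by fixed edges, except that $b_{k-1}$ and $a_k$ are nonadjacent for $k=1,\dots,m$. In the complement of any realization, every 2-connected subgraph has at most four vertices. Hence $G$ is Berge by (R3). The admissible sets are the subsets of the $T_k$ and the pairs $\{b_{k-1},a_k\}$.

With $\theta_k=2^{-k}$, consider

$$\sum_{k=0}^m\left[\frac{\theta_k}3\bigl(2x(T_k)-y(E_2(T_k))\bigr)+(1-\theta_k)\bigl(x_{b_k}+x_{p_k}-y_{b_kp_k}\bigr)\right]\le1.\tag{8}$$

By (1) and (7), this holds at the point of any subset of $T_k$. At the point of $\{b_{k-1},a_k\}$, the left side is $(1-\theta_{k-1}/3)+2\theta_k/3=1$. Since the coefficients of $y$ are negative, (8) is valid for $P$.

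Equality holds for all pairs and triples in $T_0$. For $k\ge1$, it holds for $\{b_{k-1},a_k\}$ and for all pairs and triples in $T_k$ other than $\{a_k,q_k\}$. We show that the points of these sets span the whole space, so that (8) induces a facet.

Let a linear form $u^Tx+v^Ty$ vanish at all these points. In $T_0$, the pairs give $v_{ij}=-u_i-u_j$. The triples then give $u_i+u_j+u_l=0$ for any three distinct vertices. So the form has zero coefficients on $T_0$.

Suppose it has zero coefficients on $T_{k-1}$, and omit the index $k$. The pair $\{b_{k-1},a\}$ gives $u_a=0$. The pairs other than $aq$ give $v_{ij}=-u_i-u_j$. With $\delta=u_a+u_q+v_{aq}$, the four triples give

$$u_a+u_b+u_p=u_q+u_b+u_p=0,\qquad u_a+u_q+u_b=u_a+u_q+u_p=\delta.$$

Thus $u_q=0$, $u_b=u_p=0$ and $\delta=0$, and all coefficients on $T_k$ vanish. By induction the form is zero.

The coefficients of $x_{a_0}$ and $x_{a_m}$ in (8) are $2/3$ and $2^{-m}\cdot2/3$. □

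## 4. Solution approach

**Theorem 2.** *GISP with nonnegative rational revenues and costs can be solved in polynomial time when $G$ is Berge.*

After scaling, we assume the data are integer. We first treat instances without a removable $K_4$, and then eliminate removable $K_4$'s one at a time.

### 4.1. A semidefinite formulation

System (2) may have exponentially many inequalities. We replace it by a moment relaxation in the sense of Lasserre (2001). The idea that such relaxations imply inequalities with 0–1 slack is taken from the theory of theta bodies (Gouveia, Parrilo, & Thomas, 2010; Grötschel et al., 1988). Theorem 1 makes the relaxation exact.

**Proposition 4.** *If $G$ is Berge and has no removable $K_4$, the largest net benefit can be computed in polynomial time.*

**Proof.** Introduce a variable $z_U$ for each nonempty admissible set $U$ with $|U|\le4$. Put $z_\emptyset=1$, and $z_U=0$ if $U$ is not admissible. Let $M(z)$ be the matrix with entries $M(z)_{A,B}=z_{A\cup B}$, where $A$ and $B$ range over the empty set, the singletons and the removable edges. Define

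$$Z=\{z:\ 0\le z\le1,\ M(z)\text{ is positive semidefinite}\},$$

and project $Z$ by $x_i=z_{\{i\}}$ and $y_e=z_e$.

For admissible $S$, let $z^S_U=1$ if $U\subseteq S$, and $z^S_U=0$ otherwise. Then $M(z^S)=vv^T$, where $v_A=z^S_A$. So $z^S\in Z$, and it projects to the point of $S$.

The vectors $z^S$ with $1\le|S|\le4$, ordered by $|S|$, form a triangular matrix with unit diagonal. Together with $z^\emptyset=0$, they are the vertices of a full-dimensional simplex in $Z$.

Fix a clique $K$. Put $h_A=(-1)^{|A|}$ if $A\subseteq K$, and $h_A=0$ otherwise. We claim that, for all $z$,

$$h^TM(z)h=1-x(K)+y(E_2(K)).$$

At $z^S$ the two sides are $\sigma_K(S)^2$ and $\sigma_K(S)$, which are equal by (5). Both sides are affine in $z$, and the $z^S$ affinely span the space. This proves the claim.

The projection of $Z$ therefore lies in $Q$, which equals $P$ by Theorem 1. It also contains the point of every admissible set. Hence the maximum of $w^Tx-c^Ty$ over $Z$ is the largest net benefit.

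The set $Z$ lies in a unit cube of dimension $O(|V|^4)$. The simplex above provides an inscribed ball of polynomial encoding length, and membership of a rational point in $Z$ can be tested in polynomial time. By (R5) we approximate the maximum within $1/3$ and round to the nearest integer. □

### 4.2. Structure around a removable $K_4$

Let $G$ be Berge, and let $T=\{t_1,t_2,t_3,t_4\}$ be a removable $K_4$. Let $L$ be the set of vertices outside $T$ with at most one neighbor in $T$. Let $H$ be the set of vertices outside $T$ joined by fixed edges to at least three vertices of $T$.

**Lemma 2.** *The sets $T$, $L$ and $H$ partition $V$. Each component of $G[L]$ is adjacent in $G$ to at most one vertex of $T$. Each component of $\bar G[H]$ is adjacent in $\bar G$ to at most one vertex of $T$.*

**Proof.** A vertex outside $T\cup L\cup H$ has exactly two neighbors in $T$ in some realization. We can realize $T$ as a four-vertex path between these two neighbors. This gives an induced 5-cycle, so there is no such vertex.

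Suppose a component of $G[L]$ is adjacent to two vertices of $T$. Take a shortest path in $G[L]$ whose ends have different neighbors $t_i$ and $t_j$ in $T$. It is induced and has $p\ge2$ vertices. By minimality, its interior vertices have no neighbor in $T$. We can close it through the edge $t_it_j$, or through a path $t_it_kt_j$ after deleting $t_it_j$. This gives realizations with induced cycles of lengths $p+2$ and $p+3$. One of them is an odd hole, a contradiction.

The last statement is the second applied to $\bar G$, where $L$ and $H$ exchange roles. □

Let $L_j$ be the union of the components of $G[L]$ adjacent to $t_j$, and put $W=L_2\cup L_3\cup L_4$. The set $W$ depends on $T$ and on which vertex is labeled $t_1$.

**Lemma 3.** *If $T$ and $t_1$ are chosen to minimize $|W|$, then $W$ contains no removable $K_4$.*

**Proof.** Suppose $T'\subseteq W$ is a removable $K_4$. It lies in one component $D$ of $G[L]$, say $D\subseteq L_2$. Define $L'$ from $T'$ as $L$ was defined from $T$.

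The vertices $t_1,t_3,t_4$ are pairwise adjacent and have no neighbor in $T'$. So they lie in one component $D'$ of $G[L']$. By Lemma 2, we can choose $t_1'\in T'$ so that $D'$ has no neighbor in $T'\setminus\{t'_1\}$. The set $W'$ defined by $T'$ and $t'_1$ is then disjoint from $D'$.

Every vertex of $H\cup T$ is adjacent to one of $t_1,t_3,t_4$. If it belongs to $L'$, it therefore belongs to $D'$. Thus $W'\subseteq L$. Every component of $G[W']$ is adjacent to $T'\subseteq D$, so it lies in $D$. Hence $W'\subseteq D\setminus T'$ and $|W'|<|W|$, a contradiction. □

### 4.3. Eliminating a removable $K_4$

Construct $G'$ from $G$ by declaring the six edges of $T$ fixed and adding a vertex $r$. Join $r$ to $H\cup\{t_2,t_3,t_4\}$ by fixed edges, to $t_1$ by a removable edge, and to no vertex of $L$.

**Lemma 4.** *$G'$ is Berge.*

**Proof.** Otherwise, by (R3), some realization $R$ of $G'$ has an odd hole or odd antihole, with vertex set $X$. Since $R-r$ is a realization of $G$, we have $r\in X$. Partition $X\setminus\{r\}$ into the set $N$ of neighbors of $r$ in $R$ and the set $Y$ of nonneighbors. For both holes and antiholes, $R[Y]$ and $\bar R[N]$ are connected. Also $Y\subseteq L\cup\{t_1\}$ and $N\subseteq H\cup T$.

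First, at most one vertex of $T$ lies in $Y$ or has an $R$-neighbor in $Y\cap L$. If $t_1\notin Y$, then $Y$ lies in one component of $G[L]$, and Lemma 2 applies. If $t_1\in Y$, then every component of $R[Y\setminus\{t_1\}]$ is adjacent to $t_1$ and so lies in $L_1$. The only such vertex is then $t_1$.

Second, at most one vertex of $T$ lies in $N$ or has an $\bar R$-neighbor in $N\cap H$. By Lemma 2, each component of $\bar R[N\cap H]$ is adjacent in $\bar R$ to at most one vertex of $T$. This settles the case $N\cap T=\emptyset$. Suppose $t'\in N\cap T$. Since $T$ is independent in $\bar R$, the vertex $t'$ and the components adjacent to it form a component of $\bar R[N]$. They thus make up all of $N$, and the only such vertex is $t'$.

Since $|T|=4$, some $t\in T$ is of neither kind. Then $t\notin X$. In $R$, the vertex $t$ is adjacent to all of $N$ and to no vertex of $Y\cap L$. Delete $r$ from $R$, and if $t_1\in Y$, also delete the edge $tt_1$. The result is a realization of $G$ in which $(X\setminus\{r\})\cup\{t\}$ induces a copy of $R[X]$, a contradiction. □

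We now record optimal partial solutions in the data of $r$. This device is familiar from decomposition algorithms for trigraphs (Chudnovsky et al., 2015; Milanič et al., 2018).

For $j=2,3,4$, let $\beta_j^0$ be the largest net benefit of an admissible subset of $L_j$. Let $\beta_j^1$ be the largest net benefit of an admissible subset of $L_j\cup\{t_j\}$ that contains $t_j$. For $B\subseteq\{t_2,t_3,t_4\}$, define in $G$

$$\psi(B)=\sum_{t_j\in B}(\beta_j^1-\beta_j^0)-c(E_2(B)).$$

Set

$$w_r=\max_B\psi(B),\qquad c_{rt_1}=w_r-\max_B\Bigl(\psi(B)-\sum_{t\in B}c_{t_1t}\Bigr).\tag{9}$$

All other vertices and removable edges of $G'$ keep their data. Costs are nonnegative, $B=\emptyset$ is allowed, and $\beta_j^1\le w_{t_j}+\beta_j^0$. Hence

$$0\le c_{rt_1}\le w_r\le w_{t_2}+w_{t_3}+w_{t_4}.\tag{10}$$

**Lemma 5.** *$G$ and $G'$ have the same largest net benefit.*

**Proof.** Let $M_1$ be the largest net benefit of an admissible set of $G$ with at most one vertex in $T$. Let $M_2$ be the largest net benefit of an admissible set of $G$ disjoint from $H$. Every vertex of $H$ has a fixed edge to at least one of any two vertices of $T$. So an admissible set with two or more vertices in $T$ avoids $H$, and the optimum of $G$ is $\max\{M_1,M_2\}$.

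The admissible sets of $G'$ that avoid $r$ are exactly those defining $M_1$, with the same net benefits. It remains to show that the best admissible set containing $r$ has net benefit $M_2$.

Put $U=(L\setminus W)\cup\{t_1\}$. The sets $U$ and $L_j\cup\{t_j\}$, $j=2,3,4$, partition $V\setminus H$. By Lemma 2, the only edges of $G$ between different parts are the six edges of $T$. Fix an admissible $S_0\subseteq U$, with net benefit $b$. Let $\eta=1$ if $t_1\in S_0$, and $\eta=0$ otherwise.

Among the admissible sets of $G$ that avoid $H$ and meet $U$ in $S_0$, the largest net benefit is

$$b+\sum_{j=2}^4\beta_j^0+\max_B\Bigl(\psi(B)-\eta\sum_{t\in B}c_{t_1t}\Bigr).$$

An admissible set of $G'$ containing $r$ avoids $H\cup\{t_2,t_3,t_4\}$. Among such sets that meet $U$ in $S_0$, the largest net benefit is

$$b+\sum_{j=2}^4\beta_j^0+w_r-\eta\,c_{rt_1}.$$

The two expressions agree by (9). Maximizing over $S_0$ completes the proof. □

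### 4.4. The algorithm

**Proof of Theorem 2.** While the current instance has a removable $K_4$, perform the following steps.

1. By enumeration, choose $T$ and $t_1$ to minimize $|W|$.
2. Compute $\beta_j^0$ and $\beta_j^1$ for $j=2,3,4$.
3. Replace the instance by $G'$, with the data (9).

When no removable $K_4$ remains, apply Proposition 4.

By Lemmas 4 and 5 and inequality (10), every instance produced is Berge, has nonnegative integer data, and has the same optimum as the input.

In Step 2, each $G[L_j]$ is Berge and, by Lemma 3, has no removable $K_4$. So Proposition 4 gives $\beta_j^0$. To obtain $\beta_j^1$, delete from $L_j$ the vertices joined to $t_j$ by fixed edges. Subtract $c_{t_jv}$ from the revenue of each vertex $v$ joined to $t_j$ by a removable edge, and delete the vertices whose revenue becomes negative. Then apply Proposition 4 and add $w_{t_j}$.

Each round decreases the number of removable edges by five, so there are at most $|E_2|/5$ rounds. A round adds one vertex and, by (10), at most triples the largest number in the data. All encoding lengths thus stay polynomial, and the optimal value is found in polynomial time.

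To find an optimal set, examine the vertices of the original instance in turn, and delete each one whose deletion leaves the optimal value unchanged. Deleting vertices preserves the Berge property. Every surviving vertex belongs to every optimal set of the final instance, so the survivors form an optimal set. □

## 5. Concluding remarks

Theorem 1 identifies all obstructions to the clique formulation of GISP: an odd hole or odd antihole in a realization, and a removable $K_4$. Theorem 2 shows that the last obstruction alone does not make the problem hard.

Two questions remain. We have not described $P$ for Berge instances with removable $K_4$'s, and by Proposition 3 such a description must allow exponentially large coefficients. It would also be useful to know whether the reduction of Section 4.3 speeds up branch-and-cut in practice, since our algorithm relies on the ellipsoid method and has not been tested computationally.

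## References

Chudnovsky, M. (2006). Berge trigraphs. *Journal of Graph Theory, 53*, 1–55.

Chudnovsky, M., de Figueiredo, C. M. H., & Spirkl, S. (2018). The sandwich problem for decompositions and almost monotone properties. *Algorithmica, 80*. doi:10.1007/s00453-018-0409-6.

Chudnovsky, M., Robertson, N., Seymour, P., & Thomas, R. (2006). The strong perfect graph theorem. *Annals of Mathematics, 164*, 51–229.

Chudnovsky, M., Trotignon, N., Trunck, T., & Vušković, K. (2015). Coloring perfect graphs with no balanced skew-partitions. *Journal of Combinatorial Theory, Series B, 115*, 26–65.

Chvátal, V. (1975). On certain polytopes associated with graphs. *Journal of Combinatorial Theory, Series B, 18*, 138–154.

Colombi, M., Mansini, R., & Savelsbergh, M. (2017). The generalized independent set problem: Polyhedral analysis and solution approaches. *European Journal of Operational Research, 260*. doi:10.1016/j.ejor.2016.11.050.

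Edmonds, J., & Giles, R. (1977). A min-max relation for submodular functions on graphs. *Annals of Discrete Mathematics, 1*, 185–204.

Fulkerson, D. R. (1972). Anti-blocking polyhedra. *Journal of Combinatorial Theory, Series B, 12*, 50–71.

Gouveia, J., Parrilo, P. A., & Thomas, R. R. (2010). Theta bodies for polynomial ideals. *SIAM Journal on Optimization, 20*, 2097–2118.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization*. Springer.

Hochbaum, D. S., & Pathria, A. (1997). Forest harvesting and minimum cuts: A new approach to handling spatial constraints. *Forest Science, 43*, 544–554.

Lasserre, J. B. (2001). Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization, 11*, 796–817.

Lovász, L. (1972). Normal hypergraphs and the perfect graph conjecture. *Discrete Mathematics, 2*, 253–267.

Milanič, M., Penev, I., & Trotignon, N. (2018). Stable sets in {ISK4, wheel}-free graphs. *Algorithmica, 80*. arXiv:1602.02916.

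Padberg, M. (1989). The Boolean quadric polytope: Some characteristics, facets and relatives. *Mathematical Programming, 45*, 139–172.

Pandey, P., & Punnen, A. P. (2018). The generalized vertex cover problem and some variations. *Discrete Optimization, 30*. arXiv:1708.03703.

Weller, A., & Jebara, T. (2013). On MAP inference by MWSS on perfect graphs. In *Proceedings of the 29th Conference on Uncertainty in Artificial Intelligence*. arXiv:1309.6872.
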